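# Extremal Perfect Equilibria without Lattices: An Exact Condition on Strategy Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pseudo supermodular game with compact metric strategy sets, the (trembling-hand) perfect equilibria are known to have maximal and minimal elements. Che, Kim, and Kojima ask when they have a largest and a smallest one. We show that a largest one can fail to exist, even with two players, continuous payoffs, and strategy sets that are complete lattices. We identify the missing condition on strategy sets, *upper regularity*, which requires no lattice structure. It guarantees a largest perfect equilibrium, which is pure and, under increasing differences, monotone in parameters. With three or more players, each having at least two strategies, the condition is exact: every pseudo supermodular game on given strategy sets has a largest perfect equilibrium if and only if each set is upper regular. Dual results hold for the smallest perfect equilibrium.

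## 1 Introduction

Games with strategic complementarities are useful in large part because they have extremal equilibria. A largest and a smallest equilibrium bound the behavior of all players at once, and they reduce comparative statics to the study of two points. An analyst who refines Nash equilibrium would like to keep this structure.

Che, Kim, and Kojima (2026), henceforth CKK, keep part of it for perfect equilibria. They study pseudo supermodular games, whose strategy sets need not be lattices. For compact metric strategy sets, their Theorem 8 shows that the perfect equilibria form a nonempty compact set with pure maximal and minimal elements. Under increasing differences, this set rises with a parameter in the weak-set order. Maximal equilibria produced by different trembles might be incomparable, however, and CKK leave open when a largest and a smallest perfect equilibrium exist.

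This paper answers the question with a condition on strategy sets. Call a set **upper regular** if, for each nonempty open $U$, there are nonempty open $V$ and $W$ such that every pair in $V\times W$ has an upper bound in $U$. Among the strategy sets that CKK admit, this condition and its dual hold for finite sets, chains, sublattices and convex subsets of Euclidean space, and all subsets of the plane. They also hold for lotteries over these sets and for information structures on finitely many states.

Our first main result is that upper regularity yields a largest perfect equilibrium in every pseudo supermodular game (Theorem 2). This equilibrium is pure, is given by an inf-sup formula, and is monotone in parameters under increasing differences. If the dual condition also holds, the perfect equilibria form a complete pseudo lattice. The reason is that upper regularity is exactly what allows any two full-support trembles to be dominated by a third (Theorem 1).

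Our second main result is that the condition cannot be weakened. With at least three players who each have two or more strategies, a failure of upper regularity in one strategy set produces a game with no largest perfect equilibrium (Theorem 3). Continuity of payoffs does not remove the problem. Any set that is not upper regular, paired with the unit square, supports a continuous two-player counterexample (Theorem 4). One such set is a complete lattice made of two segments and a point in $\mathbb R^3$.

We also show that the pseudo lattice conclusion is sharp. Every finite partially ordered set with a largest and a smallest element is isomorphic to the set of pure perfect equilibria of some supermodular game on Boolean lattices (Theorem 5).

**Related Literature.** Extremal Nash equilibria of supermodular games are studied by Topkis (1979), Vives (1990), and Milgrom and Roberts (1990). Zhou (1994) shows that the pure Nash equilibria form a complete lattice. Perfection is due to Selten (1975), and Simon and Stinchcombe (1995) extend it to infinite games.

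Kultti and Salonen (1997) and Sobel (2019) study weak dominance under complementarities. Carbonell-Nicolau and McLean (2015) obtain pure perfect equilibria and stable sets in supermodular games satisfying sequential better-reply security. He, Sun, and Xu (2026) obtain perfect monotone equilibria in Bayesian games with lattice action sets.

The closest work is CKK. We use their framework and their idea of bounding the equilibria of a perturbed game by constrained-pure ones. Their argument compares equilibria under the same tremble, whereas ours compares them across trembles.

Section 2 introduces regularity, Section 3 treats constrained games, and Section 4 contains the main results. Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Preliminaries

### 2.1 Domains and lotteries

A **domain** is a compact metric space $X$ with a partial order that has a closed graph, a largest element $\top$, and a smallest element $\bot$. These are the strategy sets in CKK's analysis of perfection.

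Write $x\curlyvee y$ for the set of minimal upper bounds of $\{x,y\}$ and $x\curlywedge y$ for the set of maximal lower bounds. Let ${\uparrow}Q$ and ${\downarrow}Q$ be the sets of points lying weakly above and weakly below some point of $Q$. A nonempty set is *directed* if any two of its points have an upper bound in it. Every definition and result below has a dual, obtained by reversing all orders.

The following facts are standard. Part (iii) is a version of Tarski's theorem that goes back to Abian and Brown (1961) and Markowsky (1976).

**Lemma 1.** *Let $X$ be a domain.*

*(i) Monotone sequences converge. Every directed set has a supremum, which is the limit of a nondecreasing sequence in the set.*

*(ii) Every upper bound of a set lies above a minimal upper bound of that set.*

*(iii) A nondecreasing $f:X\to X$ has a largest fixed point, which lies above every $x$ with $x\le f(x)$.*

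Thus a domain is a **complete pseudo lattice** in CKK's sense: chains have suprema and infima, and every subset has a minimal upper bound and a maximal lower bound.

Let $\Delta(X)$ be the set of Borel probability measures, or lotteries, with the weak topology. Write $\alpha\ge^{sd}\beta$ if $\int f\,d\alpha\ge\int f\,d\beta$ for all bounded nondecreasing Borel $f$.

**Fact 1.** *The relation $\ge^{sd}$ is a closed partial order on $\Delta(X)$. To verify it, one need only test continuous nondecreasing functions $f:X\to[0,1]$.*

For the first statement, see Kamae, Krengel, and O'Brien (1977) and Kamae and Krengel (1978). The second follows from inner regularity and Nachbin's (1965) separation theorem: if $K,C$ are compact and ${\uparrow}K\cap{\downarrow}C=\emptyset$, some such $f$ equals $1$ on $K$ and $0$ on $C$.

### 2.2 Regular domains

A domain $X$ is **upper regular** if, for every nonempty open $U\subset X$, there are nonempty open $V,W\subset X$ such that

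$$\text{for all }x\in V,\ y\in W,\text{ some }z\in U\text{ satisfies }z\ge x\text{ and }z\ge y. \tag{UR}$$

The sets $V$ and $W$ need not be close to $U$. **Lower regularity** is the dual property, and $X$ is **regular** if it has both.

**Theorem 1.** *For a domain $X$, the following are equivalent.*

*(i) $X$ is upper regular.*

*(ii) Any two full-support lotteries on $X$ are stochastically dominated by a common full-support lottery.*

*(iii) For any two countable dense sets $Q,Q'\subset X$, the set ${\uparrow}Q\cap{\uparrow}Q'$ is dense.*

Many domains are regular, whether or not they are lattices.

**Proposition 1.** *A domain $X$ is regular in each of the following cases.*

*(i) $X$ is finite or countable.*

*(ii) $X$ is a chain, or a lattice with continuous join and meet, such as a compact sublattice of $\mathbb R^m$.*

*(iii) $X\subset\mathbb R^m$ has the coordinatewise order, and either $X$ is convex or $m\le2$.*

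*(iv) $X=\Delta(Y)$, ordered by $\ge^{sd}$, for a regular domain $Y$.*

*(v) $X$ is the set of distributions of posteriors on a finite state space with a given full-support prior, in the convex order.*

On the other hand, a complete lattice need not be regular, and the bound $m\le 2$ in (iii) is sharp.

**Example 1 (An irregular lattice).** In $\mathbb R^3$, let

$$A=\{(a,1-a,0):a\in[0,1]\},\qquad X^*=A\cup\{(0,0,c):c\in[0,1]\}\cup\{(1,1,1)\}.$$

This domain is a complete lattice in its own order, since incomparable points have join $\top$ and meet $\bot$. The set $A$ is open in $X^*$, and a point of $A$ lies above only itself and $\bot$.

Suppose (UR) holds for $U=A$. Then $V,W\subset A\cup\{\bot\}$. Since $\bot$ is not interior to this set, $V,W\subset A$. Distinct points of $A$ have no common upper bound in $A$, so $V=W$ is a singleton. This is impossible because $A$ has no isolated point. Hence $X^*$ is not upper regular.

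## 3 Best Responses and Constrained Games

Consider a game $\Gamma=(I,S,u)$ with players $I=\{1,\dots,n\}$, where $S=\prod_iS_i$ and each $S_i$ is a domain. Profiles are ordered coordinatewise, and pure strategies are identified with Dirac measures. The game is **pseudo supermodular** if the following hold for each $i$.

- **(P1)** The payoff $u_i$ is bounded and Borel, and $\limsup_k u_i(x^k,s_{-i})\le u_i(\lim_kx^k,s_{-i})$ for every $s_{-i}$ and every monotone sequence $(x^k)$ in $S_i$.
- **(P2)** For all $s_{-i}$, all $x,y\in S_i$, all $z\in x\curlyvee y$, and all $w\in x\curlywedge y$,
$$u_i(x,s_{-i})+u_i(y,s_{-i})\le u_i(z,s_{-i})+u_i(w,s_{-i}).$$
- **(P3)** The payoff has increasing differences in $(s_i,s_{-i})$: for $x'\ge x$, the difference $u_i(x',s_{-i})-u_i(x,s_{-i})$ is nondecreasing in $s_{-i}$.

This is CKK's definition, with measurability made explicit and order upper semicontinuity required only along sequences. All our counterexamples are upper semicontinuous in own strategies, so they belong to CKK's class. When the $S_i$ are lattices, we call the game *supermodular*. A *family* $\Gamma(t)$ has fixed strategy sets and payoffs $u_i(\cdot,t)$, where $t$ ranges over a partially ordered set.

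The two lemmas of this section restate parts of CKK's Propositions 2 and 4. We include short proofs for completeness.

**Lemma 2.** *In a family of pseudo supermodular games, player $i$ has a largest pure best response $b_i(\sigma_{-i},t)$ to each mixed profile $\sigma_{-i}$. It is nondecreasing in $\sigma_{-i}$. It is nondecreasing in $t$ if $u_i$ has increasing differences in $(s_i,t)$.*

A **tremble** is a profile $\mu=(\mu_i)$ of full-support Borel measures with masses $|\mu_i|:=\mu_i(S_i)<1$. For $\varepsilon\in(0,1)$, let $\mathcal M_\varepsilon$ be the set of trembles with $\max_i|\mu_i|\le\varepsilon$.

In the **$\mu$-constrained game**, player $i$ must choose a lottery $\sigma_i$ with $\sigma_i(B)\ge\mu_i(B)$ for every Borel set $B$. Equivalently, $\sigma_i=(1-|\mu_i|)\xi_i+\mu_i$ for some $\xi_i\in\Delta(S_i)$. The *constrained-pure* strategies are

$$\pi_i^\mu(s_i):=(1-|\mu_i|)\delta_{s_i}+\mu_i .$$

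The map $F^\mu(s):=\big(b_i(\pi^\mu_{-i}(s_{-i}),t)\big)_{i\in I}$ is nondecreasing on $S$. Let $z(\mu,t)$ be its largest fixed point. We omit $t$ when it is fixed.

**Lemma 3.** *In a pseudo supermodular game, $\pi^\mu(z(\mu))$ is the largest Nash equilibrium of the $\mu$-constrained game.*

*Proof.* A constrained strategy is optimal exactly when its free part $\xi_i$ is concentrated on pure best responses. Hence $\pi^\mu(z(\mu))$ is an equilibrium.

Let $\sigma$ be any equilibrium and put $x_i=b_i(\sigma_{-i})$. Then $\sigma\le^{sd}\pi^\mu(x)$, so $x\le F^\mu(x)$ by Lemma 2. Lemma 1(iii) gives $x\le z(\mu)$, and therefore $\sigma\le^{sd}\pi^\mu(z(\mu))$. ∎

## 4 Perfect Equilibria

Following CKK, a mixed profile is a **perfect equilibrium** if it is the weak limit of Nash equilibria of $\mu^k$-constrained games, for some trembles with $\max_i|\mu_i^k|\to0$. Such a profile is a Nash equilibrium when payoffs are continuous (CKK, Lemma 2), though not always otherwise. Let $\mathcal P(t)$ be the set of perfect equilibria of $\Gamma(t)$.

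### 4.1 Existence and comparative statics of extremal equilibria

For each $\varepsilon\in(0,1)$, collect the largest constrained equilibria in the set

$$Z_\varepsilon:=\{z(\mu):\mu\in\mathcal M_\varepsilon\}\subset S.$$

**Lemma 4.** *Suppose that, in a pseudo supermodular game, every $Z_\varepsilon$ is directed. Then the pure profile $\inf_\varepsilon\sup Z_\varepsilon$ is well defined and is the largest perfect equilibrium.*

*Proof.* By Lemma 1(i), $z_\varepsilon:=\sup Z_\varepsilon$ exists and lies in the closure of $Z_\varepsilon$. The sets $Z_\varepsilon$ shrink as $\varepsilon$ falls, so $z_{1/k}$ decreases to $\bar s:=\inf_\varepsilon z_\varepsilon$. Choose $\mu^k\in\mathcal M_{1/k}$ with $z(\mu^k)$ within distance $1/k$ of $z_{1/k}$. The equilibria $\pi^{\mu^k}(z(\mu^k))$ converge to $\bar s$, so $\bar s$ is perfect.

Now let $\sigma$ be perfect, with approximating equilibria $\sigma^k$ and trembles $\nu^k$. Fix $\varepsilon$. For large $k$ we have $\nu^k\in\mathcal M_\varepsilon$, so Lemma 3 gives $\sigma^k\le^{sd}\pi^{\nu^k}(z_\varepsilon)$. Since $\ge^{sd}$ is closed, $\sigma\le^{sd}z_\varepsilon$. Letting $\varepsilon\to0$ gives $\sigma\le^{sd}\bar s$. ∎

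**Theorem 2 (Extremal perfect equilibria).** *Consider a family of pseudo supermodular games $\Gamma(t)$ whose strategy sets are upper regular domains.*

*(i) The set $\mathcal P(t)$ has a largest element, namely the pure profile*

$$\bar s(t)=\inf_{0<\varepsilon<1}\ \sup_{\mu\in\mathcal M_\varepsilon}z(\mu,t). \tag{1}$$

*(ii) If each $u_i$ has increasing differences in $(s_i,t)$, then $\bar s(t)$ is nondecreasing in $t$.*

*(iii) If the strategy sets are also lower regular, then $\mathcal P(t)$ has a pure smallest element, which is nondecreasing under the hypothesis of (ii). Both $\mathcal P(t)$ and its subset of pure profiles are then complete pseudo lattices.*

*Proof.* Fix $\mu,\mu'\in\mathcal M_\varepsilon$. The measure $\varepsilon^{-1}\big(\mu_i+(\varepsilon-|\mu_i|)\delta_\top\big)$ and its counterpart for $\mu'_i$ are full-support lotteries. By Theorem 1, a full-support lottery $\tau_i$ dominates both. Put $\lambda_i=\varepsilon\tau_i$. For every $x\in S_i$,

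$$\pi_i^\lambda(x)\ \ge^{sd}\ (1-\varepsilon)\delta_x+\mu_i+(\varepsilon-|\mu_i|)\delta_\top\ \ge^{sd}\ \pi_i^\mu(x), \tag{2}$$

and likewise for $\mu'$.

By Lemma 2, $F^\lambda\ge F^\mu$ and $F^\lambda\ge F^{\mu'}$. By Lemma 1(iii), $z(\lambda)$ lies above both $z(\mu)$ and $z(\mu')$. Since $\lambda\in\mathcal M_\varepsilon$, the set $Z_\varepsilon$ is directed, and Lemma 4 gives (i).

Under the hypothesis of (ii), the same two lemmas show that $z(\mu,t)$ is nondecreasing in $t$. Formula (1) then gives (ii).

The first assertion of (iii) is the dual of (i) and (ii). For the second, let $N_\varepsilon$ be the set of all equilibria of $\mu$-constrained games with $\mu\in\mathcal M_\varepsilon$. Then $\mathcal P(t)=\bigcap_\varepsilon\operatorname{cl}N_\varepsilon$ is compact, and so is its subset of pure profiles. Both sets have largest and smallest elements, so they are domains. ∎

For Nash equilibria, the ordinal single-crossing condition of Milgrom and Shannon (1994) suffices for comparative statics. It does not suffice in part (ii).

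**Example 2 (Failure under single crossing).** Two players choose from $[0,1]$, with

$$u_i(s,0)=-|s_i-s_j^2|,\qquad u_i(s,1)=-(s_i-s_j^2)^2 .$$

Both games are supermodular. They rank pure profiles identically, so single crossing in $(s_i,t)$ holds.

At $t=0$, best responses are medians of $s_j^2$, so $(1,1)$ is perfect. At $t=1$, the best response is the mean of $s_j^2$. For $\mu\in\mathcal M_\varepsilon$ and $z=z(\mu,1)$, full support gives $1-z_i>(1-\varepsilon)(1-z_j^2)$. Multiplying the two inequalities yields $(1-\varepsilon)^2(1+z_1)(1+z_2)<1$. Hence $\bar s(1)=(0,0)$, while $\bar s(0)=(1,1)$.

Note that $(1,1)$ remains a strict Nash equilibrium at $t=1$. The largest perfect equilibrium can therefore differ from the largest undominated one.

**Shifts of strategy sets.** Formula (1) also allows us to compare games whose trembles live on different sets. Recall that $S_i'$ dominates $S_i$ in the *strong-set order* if $x\vee x'\in S_i'$ and $x\wedge x'\in S_i$ for all $x\in S_i$ and $x'\in S_i'$.

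**Proposition 2.** *Consider a family of supermodular games on domains $X_i$ that are lattices with continuous join and meet, with increasing differences in $(s_i,t)$. Let $t'\ge t$, and let $S_i,S_i'\subset X_i$ be nonempty closed sublattices with $S_i'$ dominating $S_i$ in the strong-set order. Then the largest and smallest perfect equilibria of $(I,S',u(\cdot,t'))$ are weakly greater than their counterparts in $(I,S,u(\cdot,t))$.*

### 4.2 Necessity of regularity

Say that a profile of domains $(S_1,\dots,S_n)$ has the **largest-equilibrium property** if every pseudo supermodular game with these strategy sets has a largest perfect equilibrium.

**Theorem 3 (Characterization).** *Let $S_1,\dots,S_n$ be domains, each with at least two points.*

*(i) If $n\ge3$, the largest-equilibrium property holds if and only if every $S_i$ is upper regular.*

*(ii) Let $n=2$. If one set is a chain, the property holds. If both are lattices and neither is a chain, it holds if and only if both are upper regular.*

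To see the idea behind necessity, suppose that $S_1$ is not upper regular. Theorem 1 provides dense sets $Q,Q'$ such that ${\uparrow}Q\cap{\uparrow}Q'$ is not dense. We make player 2 willing to play high only if player 1 stays in ${\uparrow}Q$, and player 3 only if player 1 stays in ${\uparrow}Q'$. A full-support tremble can meet either requirement, but none meets both.

That construction uses discontinuous payoffs. The next theorem shows that the same condition is needed for continuous ones.

**Theorem 4 (Continuous payoffs).** *A domain $X$ is upper regular if and only if every two-player pseudo supermodular game with continuous payoffs and strategy sets $X$ and $[0,1]^2$ has a largest perfect equilibrium.*

With Example 1, this gives the following.

**Corollary 1.** *There is a two-player supermodular game with continuous payoffs, whose strategy sets are compact complete lattices, that has no largest perfect equilibrium.*

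The proof of Theorem 4 rests on a continuous decision problem that detects stochastic dominance exactly.

**Lemma 5.** *Let $X$ be a domain and $\alpha\in\Delta(X)$. There is a continuous $w_\alpha:[0,1]\times X\to\mathbb R$ with increasing differences such that, for every $\sigma\in\Delta(X)$, the set of maximizers of $a\mapsto\int w_\alpha(a,x)\,\sigma(dx)$ contains $1$ if $\sigma\ge^{sd}\alpha$, and lies in $[0,1/2)$ otherwise.*

These counterexamples exploit trembles with different null sets. Restricting the null sets restores extremal equilibria on every domain, at the cost of changing the solution concept.

**Proposition 3.** *Consider a family of pseudo supermodular games on arbitrary domains, and fix full-support lotteries $\gamma_i\in\Delta(S_i)$. In the definition of perfection, allow only trembles for which each $\gamma_i$ is absolutely continuous with respect to $\mu_i$. The resulting set of equilibria has pure largest and smallest elements. Both are nondecreasing in $t$ if each $u_i$ has increasing differences in $(s_i,t)$.*

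### 4.3 The structure of the equilibrium set

Zhou's theorem might suggest that the pure perfect equilibria form a lattice when the strategy sets are finite lattices. In fact, extremal elements are the only order structure that survives.

**Theorem 5.** *For a finite partially ordered set $P$, the following are equivalent.*

*(i) $P$ has a largest and a smallest element.*

*(ii) $P$ is order isomorphic to the set of pure perfect equilibria of a two-player supermodular game whose strategy sets are finite Boolean lattices.*

Pseudo lattices are therefore needed to describe perfect equilibria even in classical supermodular games.

## 5 Concluding Remarks

In pseudo supermodular games, a largest perfect equilibrium is guaranteed when any two full-support trembles can be dominated by a third. Upper regularity expresses this property through the order and topology of a strategy set. It neither implies nor follows from the lattice property.

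Our characterizations quantify over payoffs, so a particular game on an irregular domain may still have extremal perfect equilibria. Two questions remain. Theorem 3 does not fully classify two-player profiles in which neither set is a chain and at least one is not a lattice. Theorem 4 fixes the opponent's set as the unit square, and we have not classified all profiles of domains when only continuous payoffs are allowed.

## A Proofs for Section 2

**Proof of Lemma 1.** (i) Since the order is closed, any cluster point of a nondecreasing sequence is its supremum. By compactness, the sequence converges. The nonincreasing case is dual.

Given a directed set $D$, take a dense sequence $(x_k)$ in $D$ and a nondecreasing sequence $(z_k)$ in $D$ with $z_k\ge x_k$. Its limit lies above every $x_k$, hence above all of $D$. It also lies below every upper bound of $D$.

(ii) The upper bounds that lie below the given one form a closed set. By the dual of (i), every nonempty chain in this set has a lower bound in it. Apply Zorn's lemma.

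(iii) Let $Y$ consist of the upper bounds $y$ of $\{x:x\le f(x)\}$ that satisfy $f(y)\le y$. The set $Y$ contains $\top$ and is closed under $f$ and under infima of chains. By Zorn's lemma it has a minimal element $y$. Since $f(y)\in Y$ and $f(y)\le y$, we get $f(y)=y$. ∎

**Proof of Theorem 1.** (i)⇒(ii). Given a nonempty open $U$, choose a nonempty open set whose closure $K$ lies in $U$, and take $V,W$ from (UR) for this smaller set.

The correspondence $(x,y)\mapsto\{z\in K:z\ge x,\ z\ge y\}$ has a closed graph. A closed-graph correspondence between compact metric spaces has a Borel selection on the set where it is nonempty (Kuratowski and Ryll-Nardzewski, 1965). Use this selection on $V\times W$ and the value $\top$ elsewhere. We obtain a Borel map $g:X^2\to X$ with

$$g(x,y)\ge x,\qquad g(x,y)\ge y,\qquad g(V\times W)\subset U. \tag{3}$$

Let $\alpha,\beta$ have full support. The law $\tau_U$ of $g$ under $\alpha\otimes\beta$ dominates both, and $\tau_U(U)\ge\alpha(V)\beta(W)>0$. If $(U_k)_{k\ge1}$ runs through a base of nonempty open sets, then $\sum_k2^{-k}\tau_{U_k}$ has full support and dominates $\alpha$ and $\beta$.

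(ii)⇒(iii). Take lotteries concentrated on $Q$ and on $Q'$ that charge every point of these sets. Both have full support, so some full-support $\tau$ dominates them. The sets ${\uparrow}Q$ and ${\uparrow}Q'$ are countable unions of closed sets, and their indicators are nondecreasing. Thus $\tau({\uparrow}Q\cap{\uparrow}Q')=1$, and this intersection is dense.

(iii)⇒(i). Suppose that no $V,W$ satisfy (UR) for $U$. Choose a closed $K\subset U$ with nonempty interior. The set $R$ of pairs with an upper bound in $K$ is closed and has empty interior in $X^2$.

Consider pairs of sequences $((x_k),(y_l))$ in the compact metrizable space $X^{\mathbb N}\times X^{\mathbb N}$. Each of the following conditions defines an open dense set:

- $(x_k,y_l)\notin R$, for given $k$ and $l$;
- both sequences meet $B$, for a given nonempty member $B$ of a countable base.

By Baire's theorem, some pair of sequences satisfies all these conditions. Their ranges $Q,Q'$ are dense, yet ${\uparrow}Q\cap{\uparrow}Q'$ misses $K$. So (iii) fails. ∎

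**Proof of Proposition 1.** Fix a nonempty open $U$. In (i)–(iv) we verify (UR), and the lower version is dual.

(i) By Baire's theorem, $U$ contains an isolated point $x$. Take $V=W=\{x\}$.

(ii) For a chain, take $V=W=U$. For a lattice with continuous join, fix $x\in U$. Since $x\vee x=x$, a small neighborhood $V=W$ of $x$ works.

(iii) Suppose $X$ is convex, and let $J$ be the set of coordinates that are not constant on $X$. Moving a point of $U$ slightly toward $\bot$, we find $x\in U$ with $x_j<\top_j$ for all $j\in J$. For small $\eta>0$, the point $z=(1-\eta)x+\eta\top$ lies in $U$. Take $V=W=\{y\in X:y_j<z_j\text{ for all }j\in J\}$, which contains $x$.

Now suppose $X\subset\mathbb R^2$, and normalize $\bot=(0,0)$. If some $z\in U$ has two positive coordinates, take $V=W=\{y\in X:y_1<z_1,\ y_2<z_2\}$. Otherwise $U$ lies in the two axes. Then either $U=\{\bot\}$ or one of the sets $U\cap\{y:y_j>0\}$ is nonempty. In either case $U$ contains a nonempty open chain, which serves as $V=W$.

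(iv) The set $U$ contains a finitely supported lottery $\sum_kp_k\delta_{y_k}$ with all $p_k>0$. Choose $\eta\in(0,1)$ and open sets $U_k\ni y_k$ so small that

$$(1-\eta)\sum_kp_k\rho_k+\eta\delta_\top\in U\quad\text{whenever }\rho_k(U_k)=1\text{ for all }k. \tag{4}$$

Take $V_k,W_k,g_k$ as in (3) for $U_k$. By shrinking to small balls, we may assume that any two of the $V_k$ are equal or disjoint, and likewise for the $W_k$.

Let $V$ consist of the lotteries $\alpha$ with $\alpha(V_k)>(1-\eta)\sum_{l:V_l=V_k}p_l$ for every $k$. Define $W$ in the same way from the $W_k$. Both sets are nonempty and open. Each $\alpha\in V$ can be written as

$$\alpha=(1-\eta)\sum_kp_k\,\alpha(\cdot\mid V_k)+\eta\alpha_0$$

for some lottery $\alpha_0$, and similarly for each $\beta\in W$. Let $\rho_k$ be the law of $g_k$ under $\alpha(\cdot\mid V_k)\otimes\beta(\cdot\mid W_k)$. The lottery in (4) then dominates both $\alpha$ and $\beta$.

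(v) Here $X$ consists of the lotteries on an $m$-dimensional simplex of beliefs with a given interior mean $p$. The case $m=0$ is trivial. The element $\top$ is full information, and $\bot=\delta_p$.

The set $U$ contains some $x=\sum_kc_k\delta_{q_k}$ with finitely many distinct interior atoms and $c_k>0$. Indeed, take any element of $U$, collapse the cells of a fine partition to their conditional means, and contract slightly toward $p$.

Choose small disjoint $m$-simplices $T_k$ of beliefs, with barycenters $q_k$ and vertices $q_{kj}$. Put $\hat x=\sum_{k,j}\frac{c_k}{m+1}\delta_{q_{kj}}$. If the simplices and $\eta>0$ are small, $U$ contains both

$$z=(1-\eta)\hat x+\eta\top\qquad\text{and}\qquad z'=(1-\eta)x+\eta\bot .$$

It suffices to show that $z$ lies above a neighborhood of $x$ and that $z'$ lies below a neighborhood of $\hat x$.

Given $y\in X$, split each belief in the interior of $T_k$ among the vertices of $T_k$ according to its barycentric coordinates. This produces $y'\ge y$. The mass sent to $q_{kj}$ is lower semicontinuous in $y$ and equals $c_k/(m+1)$ at $y=x$. For $y$ near $x$, we therefore have $y'=(1-\eta)\hat x+\eta r$ with $r\in X$. Hence $y\le z$.

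Next, choose disjoint open balls $B_{kj}$ around the $q_{kj}$. Take them so small that, for any points $q'_{kj}$ in their closures, $q_k$ is a convex combination $\sum_j\theta_{kj}q'_{kj}$ with $(1-\eta)\theta_{kj}\le(1-\eta/2)/(m+1)$. Every $y$ near $\hat x$ satisfies $y(B_{kj})>(1-\eta/2)c_k/(m+1)$. Taking $q'_{kj}$ to be the mean of $y(\cdot\mid B_{kj})$, we obtain

$$y=(1-\eta)\sum_{k,j}c_k\theta_{kj}\,y(\cdot\mid B_{kj})+\eta r\quad\text{for some }r\in X.$$

Jensen's inequality gives $y\ge z'$. ∎

## B Proof for Section 3

**Proof of Lemma 2.** Let $v(x)=\int u_i(x,s_{-i},t)\,\sigma_{-i}(ds_{-i})$, and define the regret $r=\sup v-v\ge0$. By (P2), $r(z)\le r(x)+r(y)$ whenever $z\in x\curlyvee y$. By (P1) and Fatou's lemma, $r(\lim x_k)\le\liminf r(x_k)$ along monotone sequences.

Choose $x_k$ with $r(x_k)\le2^{-k}$ for $k\ge1$, and set $y_0=\top$. Suppose $y_{m-1}\ge x_k$ for all $k\ge m$. Starting from $z_m=x_m$, use Lemma 1(ii) to choose $z_{k+1}\in z_k\curlyvee x_{k+1}$ with $z_{k+1}\le y_{m-1}$. Let $y_m=\lim_kz_k$. Then

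$$y_m\le y_{m-1},\qquad y_m\ge x_k\ \text{ for }k\ge m,\qquad r(y_m)\le2^{1-m}.$$

Thus $\lim_my_m$ has zero regret. The maximizers of $v$ are closed under $\curlyvee$, so they form a directed set. By Lemma 1(i), its supremum is a monotone limit of maximizers, and hence is the largest maximizer.

Let $v'$ be the expected payoff after $\sigma_{-i}$ rises, or after $t$ rises under increasing differences. Then $v'-v$ is nondecreasing; in the first case, apply (P3) while raising one opponent's lottery at a time. Let $x$ maximize $v$, and let $y$ be the largest maximizer of $v'$. For $z\in x\curlyvee y$ and $w\in x\curlywedge y$,

$$0\le v(x)-v(w)\le v(z)-v(y)\le v'(z)-v'(y). \tag{5}$$

So $z$ maximizes $v'$, and $x\le z\le y$. ∎

## C Proofs for Section 4

**Proof of Proposition 2.** By Lemma 1(i) and Proposition 1(ii), the sets $S_i$ and $S_i'$ are regular domains. By duality, it suffices to compare the largest equilibria.

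Fix a tremble $\mu$ on $S$ and full-support lotteries $\gamma_i$ on $S_i'$. Let $\lambda_i$ be the image of $\mu_i\otimes\gamma_i$ under the join. This measure lives on $S_i'$, has mass $|\mu_i|$, and dominates $\mu_i$.

It also has full support. For $y\in S_i'$, the strong-set order gives $(\min S_i)\wedge y\in S_i$, so $(\min S_i)\vee y=y$. By continuity of the join, each open neighborhood of $y$ has a nonempty open preimage in $S_i\times S_i'$.

Write $s=z(\mu,t)$ and put $x_i=s_i\vee\min S_i'\in S_i'$. Then $\pi^\lambda(x)\ge^{sd}\pi^\mu(s)$. Let $y_i$ be the largest best response in $S_i'$ to $\pi^\lambda_{-i}(x_{-i})$ at $t'$. Since $s_i\wedge y_i\in S_i$ and $s_i\vee y_i\in S_i'$, argument (5) gives $y_i\ge s_i$. Hence $y_i\ge x_i$.

By Lemma 1(iii), the largest fixed point associated with $(S',\lambda,t')$ lies above $x$, and so above $z(\mu,t)$. Since $\lambda$ and $\mu$ have the same masses, formula (1) gives the result. ∎

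**Proof of Theorem 3.** *Sufficiency.* Upper regularity suffices by Theorem 2. It remains to treat $n=2$ when one set, say $S_2$, is a chain.

Take $\mu,\mu'\in\mathcal M_\varepsilon$, and write $z=z(\mu)$ and $z'=z(\mu')$. Without loss of generality, $z_2\ge z_2'$. Set $\lambda_1=\mu_1$. Since $S_2$ is regular, we can choose $\lambda_2$ to satisfy (2) for both $\mu_2$ and $\mu_2'$.

Let $x=(b_1(\pi_2^\lambda(z_2)),z_2)$. Lemma 2 gives $x\ge z$ and $x\ge z'$. Moreover,

$$F_1^\lambda(x)=x_1,\qquad F_2^\lambda(x)=b_2(\pi_1^\mu(x_1))\ge b_2(\pi_1^\mu(z_1))=x_2 .$$

Thus $z(\lambda)\ge x$. The set $Z_\varepsilon$ is directed, and Lemma 4 applies.

*Necessity.* Suppose $S_1$ is not upper regular. By Theorem 1, there are countable dense $Q,Q'\subset S_1$ such that ${\uparrow}Q\cap{\uparrow}Q'$ is not dense. Let $f$ and $f'$ be the indicators of the complements of ${\uparrow}Q$ and ${\uparrow}Q'$. Both are Borel and nonincreasing. We use two observations.

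(a) Every full-support $\sigma_1$ satisfies $\int f\,d\sigma_1>0$ or $\int f'\,d\sigma_1>0$.

(b) There are full-support measures $\mu_1$ of arbitrarily small mass with $\int f\,d\pi_1^\mu(\top)=0$, obtained by concentrating $\mu_1$ on $Q$. The same holds for $f'$, using $Q'$.

For part (i), set

$$u_2(s)=\mathbf 1\{s_2=\bot\}f(s_1),\qquad u_3(s)=\mathbf 1\{s_3=\bot\}f'(s_1),$$

and give the other players zero payoffs. The indicator of $\{\bot\}$ is upper semicontinuous and satisfies (P2). A product of nonincreasing functions of separate variables has increasing differences. So the game is pseudo supermodular.

By (b), there are vanishing trembles under which player 2 is indifferent when player 1 is constrained-pure at $\top$. Since $\bot$ is always optimal for player 3, some perfect equilibrium has $s_2=\top$. Symmetrically, another has $s_3=\top$.

By (a), in every constrained equilibrium, player 2 or player 3 is constrained-pure at $\bot$. Hence every perfect equilibrium has $\sigma_2=\delta_\bot$ or $\sigma_3=\delta_\bot$. Since $\bot\ne\top$ in both sets, none is largest.

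For part (ii), choose incomparable $a,b\in S_2$, and set $u_1=0$ and

$$u_2(s)=\mathbf 1\{s_2\le a\}f(s_1)+\mathbf 1\{s_2\le b\}f'(s_1).$$

Because $S_2$ is a lattice, both indicators are supermodular. They are also upper semicontinuous and nonincreasing, so the game is supermodular.

By (b), both $(\top,b)$ and $(\top,a)$ are perfect. By (a), every best response to a full-support lottery lies in the closed set ${\downarrow}\{a,b\}$. So every perfect equilibrium has $\sigma_2$ concentrated on this set. A lottery dominating both $\delta_a$ and $\delta_b$ is concentrated on ${\uparrow}\{a\}\cap{\uparrow}\{b\}$, which is disjoint from it. Hence no perfect equilibrium is largest. ∎

**Proof of Lemma 5.** The set of continuous nondecreasing functions $X\to[0,1]$ is separable in the uniform norm. Let $(h_k)_{k\ge1}$ list a countable dense subset, with each member repeated infinitely often.

Put $a_k=\frac12-\frac1{2k}$. Let $\psi_k:[0,1]\to[0,1]$ equal $0$ on $[0,a_k]$, equal $1$ on $[a_{k+1},1]$, and be linear in between. Define

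$$w_\alpha(a,x)=\sum_{k\ge1}\frac{\psi_k(a)}{k!}\Big(h_k(x)-\int h_k\,d\alpha\Big).$$

The series converges uniformly, and each term is continuous and has increasing differences. The expected payoff against $\sigma$ is

$$G(a)=\sum_{k\ge1}\frac{\psi_k(a)\,e_k}{k!},\qquad e_k:=\int h_k\,d\sigma-\int h_k\,d\alpha\in[-1,1].$$

It is constant on $[1/2,1]$.

If $\sigma\ge^{sd}\alpha$, then all $e_k\ge0$, so $1$ is a maximizer. Otherwise, Fact 1 gives $\eta>0$ such that $e_k=-\eta$ for infinitely many $k$. For such a $k$ with $k>1/\eta$,

$$G(1)-G(a_k)=\sum_{l\ge k}\frac{e_l}{l!}\le\frac1{k!}\Big(-\eta+\frac1k\Big)<0 .$$

So no point of $[1/2,1]$ is a maximizer. ∎

**Proof of Theorem 4.** The square is regular, so the "only if" direction follows from Theorem 2.

Suppose $X$ is not upper regular. By Theorem 1, there are full-support lotteries $\alpha,\beta$ with no full-support common upper bound. Let player 1 choose $x\in X$ and player 2 choose $(a,a')\in[0,1]^2$, with

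$$u_1=0,\qquad u_2=w_\alpha(a,x)+w_\beta(a',x).$$

These payoffs are continuous. The function $u_2$ is additively separable in $(a,a')$ and has increasing differences, so the game is pseudo supermodular.

Give player 1 the tremble $\alpha/k$ and the strategy $(1-1/k)\delta_\top+\alpha/k$, which dominates $\alpha$. By Lemma 5, player 2 has a best response of the form $(1,a_k')$. Together with any vanishing trembles for player 2, this defines constrained equilibria. Along a subsequence they converge to a pure perfect equilibrium with $a=1$. Symmetrically, there is one with $a'=1$. A largest perfect equilibrium would therefore have $\sigma_2=\delta_{(1,1)}$.

However, every full-support $\sigma_1$ fails to dominate at least one of $\alpha$ and $\beta$. By Lemma 5, all best responses to it lie in the closed set $C=\{(a,a'):\min(a,a')\le1/2\}$. Every $\mu$-constrained equilibrium thus has $\sigma_2(C)\ge1-|\mu_2|$. By the portmanteau theorem, every perfect equilibrium has $\sigma_2(C)=1$. Since $(1,1)\notin C$, none is largest. ∎

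**Proof of Proposition 3.** Allowed trembles of every size exist, for example $\varepsilon\gamma$. Take allowed $\mu,\mu'\in\mathcal M_\varepsilon$. Let $\rho_i$ be the measure whose density with respect to $\mu_i+\mu_i'$ is the minimum of the densities of $\mu_i$ and $\mu_i'$.

A $\rho_i$-null set is the union of a $\mu_i$-null set and a $\mu_i'$-null set, so it is $\gamma_i$-null. Hence $\lambda_i=\rho_i+(\varepsilon-|\rho_i|)\delta_\top$ defines an allowed tremble in $\mathcal M_\varepsilon$.

For each $x$, the lottery $\pi_i^\lambda(x)$ is obtained from either $\pi_i^\mu(x)$ or $\pi_i^{\mu'}(x)$ by moving mass to $\top$. It therefore dominates both. With this in place of (2), the proofs of Lemma 4 and Theorem 2(i)–(ii) apply to the allowed trembles without change. The smallest element is obtained dually. ∎

**Proof of Theorem 5.** Part (ii) implies part (i) by Theorem 2 and Proposition 1.

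Assume (i). If $|P|\le2$, take a one-point strategy set for player 1, take $S_2=P$, and use zero payoffs. Otherwise, let

$$E=P\setminus\{\bot\},\qquad N=|E|,\qquad J=E\setminus\{\top\},\qquad D_p=\{q\in E:q\le p\}.$$

The map $p\mapsto D_p$ is an order embedding of $P$ in $2^E$, with $D_\bot=\emptyset$ and $D_\top=E$. For $p\in J$ and $A\subseteq E$, define

$$g_p(A)=\big(|D_p|+\tfrac12\big)\mathbf 1\{A\supseteq D_p\}+\big(N-|D_p|-\tfrac12\big)\mathbf 1\{A=E\}.$$

Both coefficients are positive, so $g_p$ is nondecreasing and supermodular.

Player 1 chooses $x=(x_0,(x_p)_{p\in J})$ with coordinates in $\{0,1\}$, and player 2 chooses $A\subseteq E$. The payoffs are

$$u_1=x_0-\sum_{p\in J}x_p,\qquad u_2=\sum_{p\in J}x_pg_p(A)-(1-x_0)|A| .$$

The game is supermodular, and $x^*=(1,0,\dots,0)$ is strictly dominant for player 1.

For a mixed strategy of player 1, put $y_0=\Pr(x_0=0)$, $y_p=\Pr(x_p=1)$, and $Y=\sum_{p\in J}y_p$. Player 2's expected payoff is

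$$v(A)=\sum_{p\in J}y_pg_p(A)-y_0|A|,$$

so $v(\emptyset)=0$ and $v(E)=N(Y-y_0)$.

If $A$ is not of the form $D_q$ with $q\in P$, then $g_p(A)\le|A|-\frac12$ for every $p\in J$. Against a full-support strategy we have $Y>0$, so

$$v(A)<|A|(Y-y_0)\le\max\{v(\emptyset),v(E)\}.$$

Hence every pure perfect equilibrium has the form $(x^*,D_q)$.

Conversely, each $D_q$ is the unique maximizer of $v$ for some nonnegative vector $y$. Setting unlisted entries to zero, take:

- $y_0=1$, if $q=\bot$;
- $y_p=1$ for one $p\in J$, if $q=\top$;
- $y_0=y_q=1$, if $q\in J$. In this case $v(D_q)=\frac12$ and $v(A)\le0$ for all other $A$.

By continuity, $D_q$ remains optimal for a nearby strictly positive $y$, and hence for $y/k$. For large $k$, let $\sigma_1^k$ change the coordinates of $x^*$ independently, with probabilities given by $y/k$. Then $\sigma_1^k$ has full support and converges to $x^*$.

This strategy is constrained-pure at $x^*$ for the vanishing tremble that agrees with $\sigma_1^k$ off $x^*$ and gives mass $1/k$ to $x^*$. Let player 2 be constrained-pure at $D_q$ under any vanishing trembles. These profiles are constrained equilibria, so $(x^*,D_q)$ is perfect. The set of pure perfect equilibria is therefore $\{(x^*,D_q):q\in P\}$, which is order isomorphic to $P$. ∎
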